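\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\din}{\delta^{in}}
\newcommand{\dout}{\delta^{out}}
\newcommand{\val}[2]{\langle #1\rangle_{#2}}
\newcommand{\Redi}{\textsf{RediSwap}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}

\title{Repricing Sybil Orders: A Short Incentive Analysis of \Redi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Redi, due to Zhang, Yang, and Zhang, auctions the Maximal Extractable Value (MEV) of a constant function market maker to arbitrageurs and returns the proceeds to users and liquidity providers. Its designers show that it is truthful and Sybil-proof, and that truthful reports together with optimally priced Sybil orders form a Nash equilibrium.

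We give a shorter proof of these guarantees. A misreport combined with any Sybil orders never earns more than the true report combined with a repriced copy of those orders, whatever the other players do. Truthfulness is the case of no Sybil orders, and the equilibrium follows by taking expectations. Like the original proof, ours needs optimal limits for the Sybil orders to exist. We show that they do if beliefs and their reciprocals have finite means, and that they can fail to exist. When they do not exist, no equilibrium with finite expected utilities has truthful reports.

\medskip
\noindent\textbf{Keywords:} MEV Redistribution, Sybil Attacks, Second-Price Auctions
\end{abstract}

\section{Introduction}
A Constant Function Market Maker (CFMM) lets users swap tokens against a pool supplied by liquidity providers (LPs). Arbitrageurs profit from both groups. They sandwich users' orders, a form of Maximal Extractable Value (MEV)~\cite{daian}, and they trade against the pool's stale price, causing loss-versus-rebalancing~\cite{lvr}.

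\Redi~\cite{redi} sells these opportunities and refunds the revenue. Each arbitrageur reports one number, its belief about the external price, and the mechanism turns that number into a bid in each of many second-price auctions. The difficulty is that an arbitrageur can also submit orders while posing as a user. It is then a seller in some auctions and a buyer in others, and a false report can raise its revenue as a seller. The main result of~\cite{redi} has three parts: the mechanism is truthful, it is Sybil-proof, and truthful reporting survives in equilibrium when Sybil orders are allowed.

\subsection{This Work}
An arbitrageur's bid on its own order acts as a reserve price, and a reserve price can be written into the order itself. Doing this to every order of a Sybil set $S$ submitted with report $q$ gives a set $S^q$ that needs no larger budget. For an arbitrageur with belief $v$ and utility $u$, we show that
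\begin{equation}\label{eq:main}
u(S,q)\le u(S^q,v)
\end{equation}
for all reports and orders of the other players. With $S=\emptyset$, this is truthfulness. For general $S$, it removes misreports from the equilibrium problem, and what remains is linear in the sizes of the Sybil orders.

\subsection{Our Contributions}
Section~\ref{sec:public} obtains the optimal MEV formula \cite[Theorem~1]{redi} from conservation of tokens, with no induction. The incentive analysis does not depend on this formula.

Section~\ref{sec:analysis} gives inequality~\eqref{eq:main} (Lemma~\ref{lem:key}) and the three guarantees \cite[Theorems~3--5]{redi}, which are Theorems~\ref{thm:truthful}--\ref{thm:ne} here. The proof covers both trade directions, any number of Sybil orders, and any tie-breaking rule at once. It occupies Appendices~\ref{app:key} and~\ref{app:main} and uses no outside result.

The equilibrium strategy of~\cite{redi} is defined by an $\arg\max$, so it presupposes that a maximizer exists. Theorem~\ref{thm:ne} states this hypothesis explicitly. Section~\ref{sec:exist}, which the main proof does not need, shows that it cannot be removed: read as a claim about arbitrary belief distributions, \cite[Theorem~5]{redi} is false. The hypothesis does hold when beliefs and their reciprocals have finite means.

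\section{Related Work}
\parhead{The original analysis}
The only earlier proof we know of is that of Zhang, Yang, and Zhang~\cite[Appendix~C]{redi}. They prove truthfulness through three win/lose cases for each of two kinds of auction. Their equilibrium proof is a further argument. It introduces two auxiliary payoff functions, establishes monotonicity and an invariance claim, merges Sybil orders of the same direction, and chains three inequalities between expectations. The opposite direction is left to analogy. The parameter $\alpha$ in that chain is the limit price of our repriced $\X\to\Y$ order, and is the closest antecedent of our argument. Our change is to reprice each order by an additive shift, before any expectation is taken. One lemma then serves both theorems and both directions, and no merging is needed. Our proof of Sybil-proofness is essentially theirs.

\parhead{Auctions and shill bids}
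The second-price argument is Vickrey's~\cite{vickrey}. It is well known that a seller's shill bid works as a reserve price~\cite{gmr,zeng}, and the choice of an optimal reserve is classical~\cite{myerson}. Optimal prices need not exist, but do under a finite mean; see Hart and Nisan~\cite{hn}. Section~\ref{sec:exist} adapts this phenomenon to two-sided orders.

\parhead{MEV and market design}
Bartoletti, Chiang, and Lluch-Lafuente~\cite{bcl} determine the optimal MEV strategy for constant product pools. Their analysis already uses conservation of value, as we do in Section~\ref{sec:public}. Bartoletti, Marchesin, and Zunino~\cite{bmz} verify the optimality of sandwich attacks in Lean. Chan, Wu, and Shi~\cite{cws} and Shi et al.~\cite{otter} design batch mechanisms with incentive guarantees for users and block producers, in models different from the one studied here.

\section{Model}
We use the model of~\cite{redi}. Write $a^+=\max\{a,0\}$, and let $\val{z}{p}=px+y$ be the value of a token vector $z=(x,y)$ at price $p$.

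\subsection{The Basic Model}
\parhead{Pool}
The pool holds a risky asset $\X$ and a num\'eraire $\Y$. Its states lie on a decreasing differentiable curve $y=F_y(x)$ whose marginal rate $|F_y'|$ is decreasing. The initial state is $s_0$. Each price $p>0$ is the marginal rate at one state $s(p)$. The derivative of $px+F_y(x)$ is increasing and vanishes at $s(p)$, so
\begin{equation}\label{eq:phi}
\val{s_0-s}{p}\le \phi(p):=\val{s_0-s(p)}{p}\qquad\text{for every state }s.
\end{equation}

\parhead{Orders}
An order $e=(d,\din,\dout)$ has a direction $d\in\{\X\to\Y,\ \Y\to\X\}$. It offers at most $\din>0$ input tokens, net of fees, for at least $\dout>0$ output tokens. As in~\cite{redi}, each order has a \emph{limit state}, at which it executes with both bounds tight. There it changes the reserves by
\[
\Delta_e=(\din,-\dout)\ \text{ if }d=\X\to\Y,\qquad
\Delta_e=(-\dout,\din)\ \text{ if }d=\Y\to\X.
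\]
Put $\ell_e(p)=\val{\Delta_e}{p}$. The real users' orders form a finite set $R$.

\parhead{Arbitrageurs}
Arbitrageur $i\in[n]$ has a private belief $v_i>0$ about the price of $\X$. It submits a report\footnote{The mechanism needs the state $s(q_i)$, so reports are positive. Allowing a deviation $q_i\le0$, with any state as $s(q_i)$, changes nothing below. The deviator would win its own $\Y\to\X$ orders at zero profit, so they can be discarded before repricing.} $q_i>0$ and a finite multiset $S_i$ of Sybil orders. Trades inserted on its behalf pay no fee.

\subsection{The \Redi{} Mechanism}
The mechanism holds the following auctions, with ties broken arbitrarily.
\begin{itemize}
\item \textbf{One auction per order.} For each real or Sybil order $e$, arbitrageur $k$ bids $\ell_e(q_k)$. If all bids are negative, $e$ is skipped. Otherwise a highest bidder wins and \emph{sandwiches} $e$: it trades the pool from $s_0$ to the limit state, $e$ executes, and it trades the pool back to $s_0$. The payment is refunded to the owner of $e$.
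\item \textbf{A final rebalancing auction.} Arbitrageur $k$ bids $\phi(q_k)$, which is nonnegative by~\eqref{eq:phi}. A highest bidder $w$ trades the pool from $s_0$ to $s(q_w)$. The payment goes to the LPs.
\end{itemize}
In each auction the winner pays, in $\Y$, the maximum of zero and the other bids.

\subsection{Desired Properties}
The utility $u_i(S_i,q_i)$ is the value at $v_i$ of the net tokens that $i$ receives from its inserted trades and Sybil orders, plus its refunds, minus its payments. A user's utility is the value of its final holdings, including its refund, at its own limit price.

\begin{definition}[Truthful]
The mechanism is truthful if $u_i(\emptyset,v_i)\ge u_i(\emptyset,q_i)$ for all $i$, $v_i$, and $q_i$, whatever the initial state and the other players' reports and orders.
\end{definition}

\begin{definition}[Sybil-proof]
The mechanism is Sybil-proof if, with the reports held fixed, adding Sybil orders never lowers a real user's utility.
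\end{definition}

For the third property, beliefs are drawn independently from known distributions, and $i$ has a finite budget $b_i^d\ge0$ for each direction $d$. A Sybil set is \emph{feasible} if its inputs in each direction $d$ total at most $b_i^d$. A strategy is a measurable map from a belief to a report and a feasible Sybil set.

\begin{definition}[Nash Equilibrium]
A strategy profile is a (Bayesian) Nash equilibrium if no arbitrageur, at any belief, can raise its expected utility by changing its report, its feasible Sybil set, or both.
\end{definition}

\section{Optimal MEV with Public Orders}\label{sec:public}
Consider first a single arbitrageur with belief $v$ who sees $R$ and may interleave any of its orders with fee-free trades of its own.

\begin{theorem}[{\cite[Theorem~1]{redi}}]\label{thm:mev}
The maximal profit is $\phi(v)+\sum_{e\in R}\ell_e(v)^+$. It is attained by executing each order with $\ell_e(v)\ge0$ at its limit state and then moving the pool to $s(v)$. Given these states, the bundle is built in one pass over $R$.
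\end{theorem}

Every token the arbitrageur gains comes from the pool or from a user, and each of these losses can be bounded separately. The proof is in Appendix~\ref{app:mev}.

\section{Analysis of the Mechanism}\label{sec:analysis}
\subsection{Repricing}
With the Sybil orders held fixed, a lie can be profitable. The next example shows this, and shows how to earn the same amount without lying.

\begin{example}
An arbitrageur with belief $2$ submits $(\X\to\Y,8,20)$, and its only rival reports $p>3$. Under a truthful report the refund is zero, and the order earns $20-16=4$. Reporting $3$ places a losing bid of $4$ on the order. This bid becomes the refund, and the order earns $8$. But the order $(\X\to\Y,8,24)$ earns $8$ under a truthful report.
\end{example}

In general, for an order $e$ and a report $q$, let $\theta=\ell_e(q)^+$. The \emph{repriced order} $e^q$ is given by $\Delta_{e^q}=\Delta_e-(0,\theta)$, so that
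\begin{equation}\label{eq:shift}
\ell_{e^q}(p)=\ell_e(p)-\theta\qquad\text{for all }p.
\end{equation}
Explicitly, an $\X\to\Y$ order raises its output to $\max\{\dout,q\din\}$, and a $\Y\to\X$ order lowers its input to $\min\{\din,q\dout\}$. All amounts stay positive and no input grows. Hence $S^q=\{e^q:e\in S\}$ is feasible whenever $S$ is.

Fix an arbitrageur $i$ with belief $v$, its rivals' reports, and the multiset $O$ of all orders not owned by $i$. Let $\beta_1(e)\ge\beta_2(e)$ be the two highest rival bids on an order $e$, with a missing bid read as $-\infty$. Let $c$ be the price $i$ would pay for winning the rebalancing auction. Define the nonnegative quantities
\[
W=(\phi(v)-c)^++\sum_{e\in O}\bigl(\ell_e(v)-\beta_1(e)^+\bigr)^+,
\qquad
g(e)=\one\{\beta_1(e)\ge0\}\,\bigl(\beta_2(e)^+-\ell_e(v)\bigr)^+,
\]
and put $g(S)=\sum_{e\in S}g(e)$. Note that $W$ does not depend on anything $i$ submits.

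\begin{lemma}[Repricing]\label{lem:key}
For every Sybil set $S$ and report $q$,
\[
u_i(S,q)\le W+g(S^q)\qquad\text{and}\qquad u_i(S,v)=W+g(S).
\]
In particular, $u_i(S,q)\le u_i(S^q,v)$.
\end{lemma}

\subsection{The Three Guarantees}
\begin{theorem}[{\cite[Theorem~3]{redi}}]\label{thm:truthful}
\Redi{} is truthful.
\end{theorem}

\begin{theorem}[{\cite[Theorem~4]{redi}}]\label{thm:sybil}
\Redi{} is Sybil-proof. In fact, for fixed reports, Sybil orders leave each user's utility unchanged.
\end{theorem}

Now let the rivals report their random beliefs, and put $\gamma^d(t)=\E\,g(d,1,t)$ for $t>0$. By Lemma~\ref{lem:key}, this is what a truthful $i$ expects to earn from the unit order $(d,1,t)$. An \emph{optimal limit} is a maximizer $t^d$ of $\gamma^d$. It depends only on $v$ and the rivals' distributions. The Sybil strategy of~\cite{redi} spends each budget on one order at an optimal limit:
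\[
S_i^*=\bigl\{(d,\ b_i^d,\ b_i^d\,t^d):\ b_i^d>0\bigr\}.
\]

\begin{theorem}[{\cite[Theorem~5]{redi}}]\label{thm:ne}
Suppose these strategies are defined, that is, optimal limits exist for every arbitrageur, belief, and direction with positive budget.\footnote{Any choice of maximizers that is measurable in the belief will do. The proof of Proposition~\ref{prop:exist}(a) gives one under its moment condition.} Then it is a Nash equilibrium for each $i$ to report $v_i$ and submit $S_i^*$.
\end{theorem}

Appendix~\ref{app:key} proves the lemma, and Appendix~\ref{app:main} proves the three theorems.

\subsection{Existence of Optimal Limits}\label{sec:exist}
The hypothesis of Theorem~\ref{thm:ne} is mild, and no other choice of Sybil strategy avoids it when expected utilities are finite.

\begin{proposition}\label{prop:exist}
Optimal limits exist for every arbitrageur, belief, and direction with positive budget if either of the following holds:
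\begin{enumerate}
\item[(a)] $\E[v_k]$ and $\E[1/v_k]$ are finite for every $k$;
\item[(b)] some Nash equilibrium has truthful reports and finite expected utilities.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exist}. Bounded beliefs alone are not enough, because a fixed budget of $\Y$ buys arbitrarily much $\X$ at low prices.

\begin{example}\label{ex:none}
Take a constant product pool and two arbitrageurs with beliefs uniform on $(0,1)$. Each has a budget of one unit of $\Y$ and no $\X$. For belief $v\in(0,1)$,
\[
\gamma^{\Y\to\X}(t)=\min\{1,1/t\}\,(tv-1)^+=(v-1/t)^+,
\]
which tends to $v$ without reaching it. Under truthful reports, $W\le\phi(v)+\sum_{e\in R}\ell_e(v)^++1$, and $\E\,g(S)\le v$ for every feasible $S$ by~\eqref{eq:linear} below. Expected utilities are therefore finite. By Proposition~\ref{prop:exist}(b), no Nash equilibrium has truthful reports.
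\end{example}

\section{Conclusion and Discussion}
In \Redi, whatever an arbitrageur gains on its Sybil orders by misreporting, it can also gain by changing their limits. This holds for every realization of the other players' actions, and the belief distributions enter only when the limits are chosen. As in~\cite{redi}, each arbitrageur submits a single report, and real users are not strategic. We make no claim about fake arbitrageur identities or collusion.

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:mev}}\label{app:mev}
\begin{proof}
Suppose a bundle executes the orders $T\subseteq R$ and ends at state $s$. Let $z_e$ be the change in reserves caused by $e\in T$. The bounds in the order give $z_e\le\Delta_e$ in both coordinates. Tokens are conserved, so the arbitrageur receives $s_0-s+\sum_{e\in T}z_e$. By~\eqref{eq:phi}, its profit is
\[
\val{s_0-s}{v}+\sum_{e\in T}\val{z_e}{v}\le\phi(v)+\sum_{e\in R}\ell_e(v)^+.
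\]
Equality holds when $s=s(v)$, $T=\{e:\ell_e(v)\ge0\}$, and $z_e=\Delta_e$ for all $e\in T$. The stated bundle achieves this with at most one trade before each order and one at the end.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
A sandwich starts and ends at $s_0$, so its winner takes out of the pool exactly the vector $\Delta_e$ that the order puts in. This vector is worth $\ell_e(v)$ to $i$. We add up $i$'s profit over the auctions.

\textbf{Auctions in which $i$ is only a bidder.} Winning $e\in O$ yields $\ell_e(v)-\beta_1(e)^+$. Winning the rebalancing auction yields $\val{s_0-s(q)}{v}-c$, which by~\eqref{eq:phi} is at most $\phi(v)-c$, with equality if $q=v$. Not winning yields $0$. So these auctions contribute at most $W$. If $q=v$, then $i$ wins each auction whose yield is positive and none whose yield is negative, so they contribute exactly $W$.

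\textbf{Auctions of $i$'s own orders.} Let $e\in S$, $\theta=\ell_e(q)^+$, and $\beta_j=\beta_j(e)$. If no rival wins, the profit is $0$: either $e$ is skipped, or both the tokens and the payment pass from $i$ to itself. If a rival wins, then $\beta_1\ge\theta$, and $i$ gives up $\Delta_e$ for a refund of $\max\{\theta,\beta_2\}$. Its profit is
\begin{equation}\label{eq:own}
\max\{\theta,\beta_2\}-\ell_e(v)=(\beta_2-\theta)^+-\bigl(\ell_e(v)-\theta\bigr).
\end{equation}
By~\eqref{eq:shift}, repricing lowers each of $\beta_1$, $\beta_2$, and $\ell_e(v)$ by $\theta$. So in both cases the profit is at most $g(e^q)$, which proves the inequality.

Now let $q=v$. If a rival wins, the left side of~\eqref{eq:own} is $(\beta_2^+-\ell_e(v))^+=g(e)$. If no rival wins, then either $\beta_1<0$ or $\ell_e(v)\ge\beta_1\ge\beta_2^+$, so $g(e)=0$. The profit is thus exactly $g(e)$, which proves the equality.
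\end{proof}

\subsection{Proofs of Theorems~\ref{thm:truthful}--\ref{thm:ne}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:truthful}]
Take $S=\emptyset$ in Lemma~\ref{lem:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sybil}]
The bids $\ell_e(q_k)$ determine whether an order $e$ executes and what refund it gets. If it executes, its owner gives up exactly $\Delta_e$. None of this involves any other order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ne}]
Fix $i$ and its belief $v$, and let the rivals follow the stated strategies. Scaling both amounts of an order scales $\ell_e$, and hence $g(e)$, by the same factor. Since $\gamma^d\ge0$, every feasible $S$ satisfies
\begin{equation}\label{eq:linear}
\E\,g(S)=\sum_{(d,\din,\dout)\in S}\din\,\gamma^d(\dout/\din)\ \le\sum_{d:\,b_i^d>0}b_i^d\,\sup_{t>0}\gamma^d(t),
\end{equation}
with equality for $S_i^*$. For any deviation $(S,q)$, the set $S^q$ is feasible and does not depend on the rivals' beliefs. By Lemma~\ref{lem:key},
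\[
\E\,u_i(S,q)\le\E\,W+\E\,g(S^q)\le\E\,W+\E\,g(S_i^*)=\E\,u_i(S_i^*,v).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
\begin{proof}
Fix $i$ and its belief $v$.

(a) Let $h_1\ge h_2$ be the two highest rival beliefs and $m_1\le m_2$ the two lowest. Read a missing $h_j$ as $0$ and a missing $m_j$ as $\infty$. The definition of $g$ gives
\begin{align*}
g(\X\to\Y,1,t)&=\one\{t\le h_1\}\,(\max\{t,h_2\}-v)^+\le h_1,\\
g(\Y\to\X,1,t)&=\one\{tm_1\le1\}\,(tv-\min\{1,tm_2\})^+\le v/m_1.
\end{align*}
Both upper bounds are integrable by assumption. Both functions of $t$ are nonnegative, upper semicontinuous, and zero for large $t$. By the reverse Fatou lemma, $\gamma^d$ is upper semicontinuous and tends to $0$ as $t\to\infty$. It therefore attains a maximum on $[t_0,\infty)$, where $t_0=v$ in the first direction and $t_0=1/v$ in the second. For $t\le t_0$, the two functions equal $(h_2-v)^+$ and $t(v-m_2)^+$, which are nondecreasing in $t$. So this maximum is global.

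For measurability, note that $\gamma^d(t)$ is Lipschitz in $v$, uniformly in $t$, with constant $1$ or $\E[1/m_1]$. Together with upper semicontinuity in $t$, this shows that a finite limit of maximizers for beliefs tending to $v$ is a maximizer for $v$. The least maximizer in $[t_0,\infty)$ is thus lower semicontinuous in $v$, and hence measurable.

(b) Let $S$ be $i$'s equilibrium Sybil set. By Lemma~\ref{lem:key}, $\E\,W$ and $\E\,g(S)$ are finite, and $S$ maximizes $\E\,g$ over feasible sets. The derivation of~\eqref{eq:linear} did not use the existence of optimal limits, and sets with one order per direction approach its right side. So that side is finite and $S$ attains it. Let $b_i^d>0$. If $\sup\gamma^d=0$, every $t$ is an optimal limit. Otherwise, equality in~\eqref{eq:linear} forces $S$ to contain an order in direction $d$ whose ratio $\dout/\din$ maximizes $\gamma^d$.
\end{proof}

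\end{document}
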